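# The Time-Continuous Mass Transport Problem for Lipschitz Metrics and its Sharp Curvature Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Benamou–Brenier theorem, with existence and uniqueness of a minimizing density, is extended to complete, locally Lipschitz Riemannian metrics whose Ricci curvature may be unbounded below. It suffices that $\mathrm{Ric}\ge -k\,g$ in the sense of distributions, with $\sum_p(1+\|k\|_{L^p})^{-1/2}=\infty$ on every compact set. A counterexample shows that this restriction on the growth of the $L^p$ norms cannot be weakened.

## 1 Introduction

The transport problem of Monge and Kantorovich was recast by Benamou and Brenier [1] as a least action principle for a density and a velocity field. Their theorem says that the least action is the squared Wasserstein distance, that a time-dependent density achieves it, and that the minimizer is unique and carried by the optimal map. They also noted that the problem makes sense on a Riemannian manifold. We ask how singular the curvature can be before these statements fail.

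The setting is as follows. Let $M$ be a connected smooth manifold of dimension $n\ge2$, without boundary. Let $g$ be a locally Lipschitz Riemannian metric whose length distance $d$ is complete. A *geodesic* is always minimizing and of constant speed. A *density* is a probability measure that is absolutely continuous with respect to the Riemannian volume. For probability measures $\rho_0,\rho_T$, set

$$W(\rho_0,\rho_T)^2=\min_\pi\int d(x,y)^2\,d\pi(x,y),\tag{1}$$

where $\pi$ ranges over their couplings.

Fix $T>0$. A pair $(\rho,v)$ is *admissible* if $(\rho_t)_{0\le t\le T}$ is a narrowly continuous curve of probability measures from $\rho_0$ to $\rho_T$, $v$ is a Borel vector field, and

$$\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad \mathcal A(\rho,v):=T\int_0^T\!\!\int_M|v|_g^2\,d\rho_t\,dt<\infty.\tag{2}$$

The equation is meant in distributions, and velocities that agree $d\rho_t\,dt$-almost everywhere are identified. We speak of a *density pair* if $\rho_t$ is a density for every $t<T$.

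The following statement is Theorem 1.2 of [1] in the form it has since taken for smooth metrics [2], [3], [4].

**Theorem 1.1** *Let $g$ be smooth, let $\rho_0$ be a density, and let $\rho_0,\rho_T$ have compact support. Then $W(\rho_0,\rho_T)^2$ is the minimum of $\mathcal A$ over density pairs. The minimizer is unique, and moves each point along a geodesic to its image under the optimal map.*

For a locally Lipschitz metric, the Christoffel symbols are locally bounded and the Ricci tensor is a distribution. Given a locally integrable $k\ge0$, we write

$$\mathrm{Ric}\ge-k\,g\tag{3}$$

if $(\mathrm{Ric}_{ij}+k\,g_{ij})\xi^i\xi^j$ is a nonnegative distribution in every chart, for every $\xi\in\mathbb R^n$. Our assumption on $k$ is

$$\sum_{p=1}^\infty\big(1+\|k\|_{L^p(K)}\big)^{-1/2}=\infty\qquad\text{for every compact }K\subset M.\tag{4}$$

**Theorem 1.2** *Let $g$ be complete and locally Lipschitz, and assume (3), (4). Let $\rho_0$ be a density and $\rho_T$ a probability measure with $W(\rho_0,\rho_T)<\infty$. Then*

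$$W(\rho_0,\rho_T)^2=\min\{\mathcal A(\rho,v):(\rho,v)\text{ is a density pair}\}.\tag{5}$$

*The minimizer is unique, even among all admissible pairs. It is given by*

$$\rho_t=X(t,\cdot)_\#\rho_0,\qquad v(t,X(t,x))=\partial_tX(t,x)\quad\text{a.e.},\tag{6}$$

*where $X(\cdot,x)$ is a geodesic starting from $x$. The map $X(T,\cdot)$ induces the only optimal coupling in (1).*

**Theorem 1.3** *Let $(\Lambda_p)$ be a positive nondecreasing sequence with $\sum_p\Lambda_p^{-1/2}<\infty$. There is a complete $C^1$ metric on $\mathbb R^n$, of class $W^{2,p}_{loc}$ for all finite $p$, which satisfies (3) with*

$$\|k\|_{L^p(K)}\le C_K\Lambda_p\qquad\text{for all integers }p\ge1\text{ and all compact }K,$$

*and for which the following holds. For two bounded, compactly supported densities, the infimum of $\mathcal A$ over density pairs is not achieved, and (1) has infinitely many optimal couplings.*

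A few remarks place these results.

**-The threshold**

Consider the metrics whose curvature bound satisfies $\|k\|_{L^p}=O(\Lambda_p)$ locally, with $(\Lambda_p)$ positive and nondecreasing. The conclusion of Theorem 1.2 holds for all of them if and only if $\sum\Lambda_p^{-1/2}=\infty$. This is Carleman's condition from the Stieltjes moment problem.

For instance, $\exp(c\sqrt k)\in L^1_{loc}$ for some $c>0$ is sufficient, since then $\|k\|_{L^p}=O(p^2)$. The condition $\exp(k^\theta)\in L^1_{loc}$ is not sufficient for any $\theta<1/2$. Theorem 1.2 applies to $dy^2+w(y)^2dx^2$ with $w\geq 1$ smooth away from $0$ and $w''=\log^2|y|$ near $0$, although the curvature tends to $-\infty$ along a whole line.

**-Relationship with lower Ricci bounds**

The equality of the static and dynamic values over measure-valued curves needs no curvature assumption [5], [6]; see [7], [8] for Eulerian formulations on metric measure spaces. The substance of Theorem 1.2 is attainment by a density, and uniqueness.

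The closest earlier result is that of Gigli, Rajala and Sturm [9], who prove these properties on $RCD^*(K,N)$ spaces. By Mondino and Ryborz [10], this covers continuous metrics with locally square integrable Christoffel symbols, under a volume growth condition, when (3) holds with $k$ *constant*. The extensions in [11], [12] assume a non-branching property together with a contraction or non-degeneracy property of the measure.

Theorem 1.2 asks more regularity of $g$ than [10], but it removes the constant lower bound and assumes nothing about branching. To our knowledge, these conclusions were not known under an integral bound on the Ricci curvature.

**-Relationship with the geodesic equation**

The coefficients of the geodesic equation are only locally bounded, and (3) controls only a trace of the curvature, from one side. We never use this equation for $g$. We show instead that optimal trajectories solve a first order equation with a Sobolev velocity field, whose rate of compression is of order $\sqrt k$. This explains the exponent $1/2$ in (4).

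## 2 Justification of the least action principle

By rescaling time we take $T=1$. Write $e_t(\gamma)=\gamma_t$ for a curve $\gamma$. An *optimal plan* from $\mu$ to $\nu$ is a probability measure $\eta$ on geodesics such that $(e_0,e_1)_\#\eta$ is an optimal coupling of $\mu$ and $\nu$. Since $(M,d)$ is proper and geodesic, optimal plans exist when $W(\mu,\nu)<\infty$. Normalized restrictions of optimal couplings and plans are optimal, and each $(e_0,e_t)_\#\eta$ is an optimal coupling [4, Chapters 4 and 7].

The next statement is proved in Section 3.

**Proposition 2.1** *Under the assumptions of Theorem 1.2, there is exactly one optimal plan $\eta$ from $\rho_0$ to $\rho_1$. It is the image of $\rho_0$ under a map $x\mapsto X(\cdot,x)$ with $X(0,x)=x$, and $(e_t)_\#\eta$ is a density for every $t<1$.*

**Proof of Theorem 1.2.** Let $(\rho,v)$ be admissible. The superposition principle ([5, Theorem 8.2.1]; see [13] for complete manifolds) provides a probability measure $\tilde\eta$ on absolutely continuous solutions of $\dot\gamma_t=v(t,\gamma_t)$ such that $(e_t)_\#\tilde\eta=\rho_t$ for all $t$. It applies here because $g$ is comparable to a smooth complete metric. Hence

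$$\mathcal A(\rho,v)=\int\!\!\int_0^1|\dot\gamma_t|_g^2\,dt\,d\tilde\eta\ \ge\int d(\gamma_0,\gamma_1)^2\,d\tilde\eta\ \ge W(\rho_0,\rho_1)^2,\tag{7}$$

with equality only if $\tilde\eta$ is an optimal plan.

Conversely, take the plan $\eta$ of Proposition 2.1. Put $\rho_t=(e_t)_\#\eta$, and let $v(t,z)$ be the conditional mean of $\dot\gamma_t$ given $\gamma_t=z$. This is a density pair, and Jensen's inequality gives $\mathcal A\le W^2$. This proves (5).

For any minimizer, (7) forces $\tilde\eta=\eta$, which gives uniqueness and (6). Finally, every optimal coupling lifts to an optimal plan by a measurable choice of geodesics, so it equals $(e_0,e_1)_\#\eta$. ∎

## 3 The approximation method

The proof combines several known devices. The smoothing of the metric follows Graf [14] and Calisti et al. [15]. Lemma 3.2 adapts to transport potentials a computation of Petersen and Wei [16] for distance functions. Choosing the exponent $p$ according to the scale is Yudovich's idea [17]; see [18] for flows with unbounded divergence.

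The insertion of a regular function between two potentials comes from Gigli and Mosconi [19]. The one-sided maximal function estimate for trajectories is used by Caravenna and Crippa [20]. The final overlap argument is that of Gigli [21] and Cavalletti and Huesmann [22].

### 3.1 Smoothing the metric

**Lemma 3.1** *There are smooth metrics $g_j$ with $(1+1/j)^{-1}g\le g_j\le(1+1/j)g$, and continuous functions $k_j\ge0$ with $\mathrm{Ric}(g_j)\ge-k_jg_j$, having the following property. For each compact $K$ there are a compact $K'$ and a constant $C$ such that*

$$\|k_j\|_{L^p(K)}\le C\big(1+\|k\|_{L^p(K')}\big)\qquad\text{for all }j\text{ and all }p\ge1.\tag{8}$$

**Proof.** Take a locally finite partition of unity $(\chi_a)$, each $\chi_a$ compactly supported in a chart. Near the support of $\chi_a$, let $g^a=g*\zeta_\varepsilon$, where $\zeta_\varepsilon\geq 0$ is a standard mollifier in that chart and $\varepsilon=c_a/j$. Set $g_j=\sum\chi_ag^a$. If the constants $c_a$ are small enough, $g_j$ satisfies the two-sided bound. Locally,

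$$g^a-g=O(1/j),\qquad\partial g^a=O(1),\qquad\partial^2g^a=O(j).\tag{9}$$

In coordinates, $\mathrm{Ric}(g)=\partial(A(g)\partial g)+Q(g,\partial g)$ with $A$ and $Q$ smooth. Therefore

$$\mathrm{Ric}(g^a)-\mathrm{Ric}(g)*\zeta_\varepsilon=\int\partial\zeta_\varepsilon(x-y)\,\big[A(g^a(x))-A(g(y))\big]\,\partial g(y)\,dy+O(1).$$

The bracket is $O(\varepsilon)$ and $\|\partial\zeta_\varepsilon\|_{L^1}=O(1/\varepsilon)$, so the right side is bounded. By (3),

$$\mathrm{Ric}(g^a)\ge-C(1+k*\zeta_\varepsilon)\,g.$$

By (9), in any fixed chart, $\partial^2g_j=\sum\chi_a\partial^2g^a+O(1)$ and $[A(g_j)-A(g^a)]\partial^2g^a=O(1)$. Thus

$$\mathrm{Ric}(g_j)=\sum_a\chi_a\mathrm{Ric}(g^a)+O(1).$$

Let $k_j$ be the negative part of the least eigenvalue of $\mathrm{Ric}(g_j)$. Only finitely many $\chi_a$ meet $K$, and convolution with $\zeta_\varepsilon$ does not increase $L^p$ norms. This gives (8). ∎

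We write $d_j$ and $\mathrm{vol}_j$ for the distance and volume of $g_j$. Their ratios to $d$ and $\mathrm{vol}$ tend to $1$ uniformly, and each $g_j$ is complete.

### 3.2 An integral comparison estimate

In this subsection all geometric objects refer to one of the smooth metrics $g_j$. Let $B,Y\subset M$ be compact, let $f\in C(Y)$ and $0<t\le1$, and put

$$u(x)=\min_{y\in Y}\Big[f(y)+\frac{d_j(x,y)^2}{2t}\Big].\tag{10}$$

Choose, independently of $j$, a compact $K$ containing all geodesics from $B$ to $Y$, and a bound $D$ for their lengths. We use the following classical facts ([3, Sections 3–6], [4, Chapter 14]).

- The function $u$ is locally semiconcave. It has a Hessian $\nabla^2u$ almost everywhere, and its distributional Laplacian is at most $\mathrm{tr}\,\nabla^2u$.
- For almost every $x$, the curve $X_r(x)=\exp_x(-r\nabla u(x))$, $0\le r\le t$, is a geodesic from $x$ to a minimizer in (10).
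- Let $J_r(x)$ be the determinant of the Jacobi matrix along this curve with initial value $I$ and initial derivative $-\nabla^2u(x)$. Then $J_r>0$ for $r<t$, and $h_r=-\partial_rJ_r/J_r$ satisfies
$$h_0=\mathrm{tr}\,\nabla^2u,\qquad\partial_rh\ge h^2/n+\mathrm{Ric}(\partial_rX,\partial_rX).\tag{11}$$
- For $r<t$, the map $X_r$ is injective off a null set, with Jacobian $J_r$. For Borel $F\ge0$,
$$\int_BF(X_r)\,J_r\,d\mathrm{vol}_j\le\int_KF\,d\mathrm{vol}_j.\tag{12}$$

With $K'$ as in Lemma 3.1, define

$$\sigma_r=\frac n{t-r},\qquad\psi_r=(h_r-\sigma_r)_+,\qquad m_p=\big(1+\|k\|_{L^p(K')}\big)^{1/2}.$$

By (4), every $m_p$ is finite.

**Lemma 3.2** *For integers $p\ge n+1$, $q=2p-1$, and $0\le r<t$,*

$$\Big(\int_B\psi_r^{\,q}J_r\,d\mathrm{vol}_j\Big)^{1/q}\le C\,m_p^{1+1/q}.\tag{13}$$

*The constant is independent of $j,p,r,f$, and is uniform for $t$ bounded away from $0$.*

**Proof.** Put $a=(2nD^2t^{-2}k_j)^{1/2}$, evaluated at $X_r(x)$. The speed is at most $D/t$, and $\sigma'=\sigma^2/n$. So (11) gives, where $\psi>0$,

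$$\psi'\ge\frac{\psi^2}n+\frac{2\sigma\psi}n-\frac{a^2}{2n},\qquad J'=-(\psi+\sigma)J.$$

Since $q\ge2n$,

$$(\psi^qJ)'\ge\psi^{q-1}J\Big[\Big(\frac qn-1\Big)\psi^2+\Big(\frac{2q}n-1\Big)\sigma\psi-\frac{q\,a^2}{2n}\Big]\ge\frac q{2n}\psi^{q-1}(\psi^2-a^2)J.$$

The last expression is negative only when $\psi<a$. Hence $(\psi^qJ)'\ge-q\,a^{2p}J$ on $[0,t)$.

For fixed $j$, the curvature is bounded on $K$, so $h'\ge h^2/n-n\lambda^2$ for some $\lambda>0$. Since $h$ is finite on $[0,t)$, Riccati comparison gives $h_r\le n\lambda\coth(\lambda(t-r))$. Thus $\psi_r\to0$ as $r\to t$, while $J_r$ stays bounded. It follows that

$$\psi_r^qJ_r\le q\int_r^ta(X_s)^{2p}J_s\,ds.$$

Integrating over $B$ and using (12) and (8), we obtain

$$\int_B\psi_r^qJ_r\,d\mathrm{vol}_j\le q\,C^pm_p^{2p}.$$

Taking $q$-th roots gives (13), since $2p=q+1$. ∎

### 3.3 Control of the compression

We return to the metric $g$. The divergence of the series (4) is used in the next lemma.

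**Lemma 3.3** *Let $\mu,\nu$ be compactly supported probability measures with $\mu\le C_0\,\mathrm{vol}$. There is an optimal plan $\eta$ from $\mu$ to $\nu$ such that, for every $\varepsilon>0$, the statement*

$$\text{some }\eta'\le\eta\text{ of mass at least }1-\varepsilon\text{ satisfies }(e_r)_\#\eta'\le\frac{C_0}\theta\,\mathrm{vol}\ \text{ for }0\le r\le s\tag{14}$$

*is true in both of the following cases:*

*(a) $s\in(0,1)$ is given and $\theta>0$ is small enough;*

*(b) $\theta\in(0,1)$ is given and $s>0$ is small enough.*

**Proof.** Let $B$ and $Y$ be the supports of $\mu$ and $\nu$. By McCann's theorem [2], there is a potential (10), with $t=1$, such that the law $\eta_j$ of $(X_r(x))_{0\le r\le1}$ under $\mu$ is an optimal plan for $g_j$. Let

$$E=E_j(\theta,s)=\{x\in B:\min_{r\le s}J_r(x)\le\theta\}.$$

We claim that in both cases $\mathrm{vol}_j(E)$ can be made arbitrarily small, uniformly in $j$.

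*Case (a).* For $x\in E$, let $\tau(x)\le s$ be the first time at which $J_r(x)=\theta$. Set

$$V(r)=\int_EJ_{\min(r,\tau(x))}(x)\,d\mathrm{vol}_j(x).$$

Then $V(0)=\mathrm{vol}_j(E)$ and $V(s)=\theta\,\mathrm{vol}_j(E)$. The positive part of $h_rJ_r1_{\{r<\tau\}}$ is integrable on $[0,s]\times E$ by (13) and (12). So is its negative part, because $\int_0^\tau h_rJ_r\,dr=1-\theta$. Thus $V$ is absolutely continuous. Hölder's inequality and (13) give, for every $p\ge n+1$,

$$V'\ge-\frac n{1-s}\,V-C\,m_p^{1+1/q}\,V^{1-1/q},\qquad q=2p-1.$$

When $e^{-p-1}\le V\le e^{-p}$, we have $V^{-1/q}\le e^2$. So $V$ needs a time at least $c\,m_p^{-1-1/q}$ to cross this interval downwards, with $c>0$ independent of $j,p,\theta$. Moreover,

$$\sum_pm_p^{-1-1/q}=\infty.\tag{15}$$

Indeed, $\sum m_p^{-1}=\infty$ by (4). The indices with $m_p>2^q$ contribute a finite amount to that sum, and for the others $m_p^{-1/q}\ge1/2$.

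Suppose $\mathrm{vol}_j(E)\ge\delta>0$. Then $V$ crosses all the intervals with $p\ge n+1$, $e^{-p}\le\delta$ and $e^{-p-1}\ge\theta\,\mathrm{vol}_j(B)$. By (15), this takes more than unit time once $\theta$ is below a threshold independent of $j$. That is impossible, which proves the claim.

*Case (b).* For $s\le1/2$, estimate (13) with $p=n+1$ gives

$$(1-\theta)\,\mathrm{vol}_j(E)\le\int_0^s\!\!\int_B(\sigma_r+\psi_r)J_r1_{\{J_r\le1\}}\,d\mathrm{vol}_j\,dr\le Cs.$$

This proves the claim in the second case.

Now let $\eta_j'$ be the part of $\eta_j$ issued from $B\setminus E$. By the claim, we can arrange that its mass is at least $1-\varepsilon$ for all $j$. By (12),

$$(e_r)_\#\eta_j'\le(1+o(1))\,C_0\theta^{-1}\mathrm{vol}\qquad\text{for }r\le s,\text{ as }j\to\infty.$$

All the curves lie in $K$ and are uniformly Lipschitz. Fix a subsequence along which $\eta_j$ converges to some $\eta$. Since $d_j/d\to1$, the limit is an optimal plan for $g$. For given $\varepsilon,\theta,s$, any limit point of $\eta'_j$ along this subsequence satisfies (14). ∎

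### 3.4 The velocity field

Let $K_0,K_1$ be compact, and let $\phi_i\in C(K_i)$ satisfy

$$\phi_1(y)-\phi_0(x)\le\tfrac12d(x,y)^2\qquad\text{on }K_0\times K_1.\tag{16}$$

Denote by $\Gamma$ the set where equality holds, and by $\mathcal C$ the set of geodesics with $(\gamma_0,\gamma_1)\in\Gamma$. Both sets are compact.

**Lemma 3.4** *Let $\eta$ be a probability measure on $\mathcal C$ with property (a) of Lemma 3.3. For $\eta$-almost every $\gamma$, any $\tilde\gamma\in\mathcal C$ with $\tilde\gamma_t=\gamma_t$ for some $t\in(0,1)$ is equal to $\gamma$.*

**Proof.** Fix $\delta\in(0,1/2)$ and $q=2n+1$. Choose open sets $\Omega'\Subset\Omega\Subset M$ such that $\Omega'$ contains all the curves of $\mathcal C$. All constants below are uniform for $t\in[\delta,1-\delta]$.

*Step A: two barriers.* Define

$$U^+_t(z)=\min_{x\in K_0}\Big[\phi_0(x)+\frac{d(x,z)^2}{2t}\Big],\qquad U^-_t(z)=\max_{y\in K_1}\Big[\phi_1(y)-\frac{d(z,y)^2}{2(1-t)}\Big].$$

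By (16) and the triangle inequality, $U_t^-\le U_t^+$. If $\gamma\in\mathcal C$ has length $L$, testing with $x=\gamma_0$ and $y=\gamma_1$ gives

$$U_t^-(\gamma_t)=U_t^+(\gamma_t)=\phi_0(\gamma_0)+tL^2/2.\tag{17}$$

Replacing $d$ by $d_j$ turns $U_t^+$ and $-U_t^-$ into functions of the form (10). By Lemma 3.2 with $r=0$, their $g_j$-Laplacians are bounded above by functions that are bounded in $L^q(\Omega)$. As $j\to\infty$, these potentials converge uniformly, their differentials converge weakly-$*$ in $L^\infty$, and $g_j\to g$ uniformly. Passing to the limit in the weak formulation, we find $H_t\ge1$ with

$$\Delta_gU_t^+\le H_t,\qquad\Delta_gU_t^-\ge-H_t\quad\text{in }\Omega,\qquad\|H_t\|_{L^q(\Omega)}\le C.$$

*Step B: a regular function between the barriers.* For $\varepsilon>0$, put

$$\bar U=\frac{U_t^++U_t^-}2,\qquad c=\frac{2H_t}{U_t^+-U_t^-+2\varepsilon}.$$

The function $c$ is in $L^q(\Omega)$ and has a positive lower bound. By the Lax–Milgram theorem, there is $u\in\bar U+H^1_0(\Omega)$ with

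$$\Delta_gu=c\,(u-\bar U).$$

The functions $U_t^++\varepsilon$ and $U_t^--\varepsilon$ are a supersolution and a subsolution of this equation. Testing with $(u-U_t^+-\varepsilon)_+$ and $(U_t^--\varepsilon-u)_+$ shows that $u$ lies between them. Hence $|\Delta_gu|\le H_t$.

Since $g$ is locally Lipschitz, interior elliptic regularity [23, Chapters 8 and 9] bounds $u$ in $W^{2,q}_{loc}(\Omega)$, independently of $\varepsilon$. Letting $\varepsilon\to0$ along a subsequence, we obtain $u_t$ with

$$U_t^-\le u_t\le U_t^+,\qquad\|u_t\|_{W^{2,q}(\Omega')}\le C.\tag{18}$$

As $q>n$, the family $(u_t)$ is precompact in $C^1_{loc}(\Omega')$.

*Step C: the equation of motion.* Let $u$ be any $C^1$ function between $U_t^-$ and $U_t^+$ on $\Omega'$. Let $\gamma\in\mathcal C$ have length $L$. By (17),

$$u(z)-u(\gamma_t)\le\frac{d(\gamma_0,z)^2-t^2L^2}{2t}.\tag{19}$$

Since $d(\gamma_0,z)\le tL+d(\gamma_t,z)$ and $g$ is continuous, this gives $|\nabla u(\gamma_t)|_g\le L$.

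Let $\xi$ be a limit point of $(\gamma_t-\gamma_{t-s})/s$, in a chart, as $s\downarrow0$. Then $|\xi|_g=L$, and (19) with $z=\gamma_{t-s}$ gives $g(\nabla u,\xi)\ge L^2$. Therefore $\xi=\nabla u(\gamma_t)$. Thus the left derivative of $\gamma$ at $t$ exists and equals $\nabla u(\gamma_t)$.

On the compact set $Z=\{(t,\gamma_t):\gamma\in\mathcal C,\ \delta\le t\le1-\delta\}$, the field $b(t,z)=\nabla u_t(z)$ is therefore independent of the choice of $u_t$. It is continuous, because any $C^1_{loc}$ limit of $u_{t_i}$ with $t_i\to t$ lies between $U_t^-$ and $U_t^+$. Every $\gamma\in\mathcal C$ satisfies $\dot\gamma_t=b(t,\gamma_t)$ for almost every $t\in[\delta,1-\delta]$.

*Step D: uniqueness of trajectories.* Embed $M$ smoothly in a Euclidean space. For $(t,z)\in Z$, define

$$G(t,z)=\sup\Big\{\frac{|b(t,z)-b(t,z')|}{|z-z'|}:(t,z')\in Z,\ z'\ne z\Big\},$$

with $\sup\emptyset=0$, and set $G=0$ off $Z$. This function is Borel, since the supremum restricted to $|z-z'|\ge1/i$ is upper semicontinuous for each $i$.

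By (18) and the Lipschitz continuity of $g$, the fields $\nabla u_t$ are bounded in $W^{1,q}(\Omega')$. Apply Morrey's inequality, with exponent $n+1$, on the ball centered at $z$ of radius comparable to $|z-z'|$. For distant points, use the bound on $|b|$. This gives

$$G(t,z)\le C+C\Big(\mathcal M\big(1_{\Omega'}|D\nabla u_t|^{n+1}\big)(z)\Big)^{1/(n+1)},$$

where $\mathcal M$ is the local Hardy–Littlewood maximal operator. Since $q>n+1$, the maximal theorem gives $\int G(t,z)\,d\mathrm{vol}(z)\le C$.

Take $\eta'$ from (14) with $s=1-\delta$. Then $\int\!\int_\delta^{1-\delta}G(t,\gamma_t)\,dt\,d\eta'<\infty$. As $\varepsilon$ in (14) is arbitrary,

$$\int_\delta^{1-\delta}G(t,\gamma_t)\,dt<\infty\qquad\text{for }\eta\text{-almost every }\gamma.$$

For such a $\gamma$ and *every* $\tilde\gamma\in\mathcal C$, we have

$$|\dot\gamma_t-\dot{\tilde\gamma}_t|\le G(t,\gamma_t)\,|\gamma_t-\tilde\gamma_t|\qquad\text{a.e. on }[\delta,1-\delta].$$

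By Gronwall's lemma, applied forwards and backwards, the two curves coincide on $[\delta,1-\delta]$ if they meet there. Letting $\delta\to0$ along a sequence proves the lemma. ∎

### 3.5 Proof of Proposition 2.1

*Optimal couplings are induced by maps.* Let $\mu$ be a density and $\nu$ a probability measure, at first with compact supports $K_0,K_1$. Kantorovich duality provides continuous $\phi_0,\phi_1$ satisfying (16) such that every optimal coupling is concentrated on $\Gamma$. We show that the section $\Gamma(x)$ has at most one point for $\mathrm{vol}$-almost every $x$.

Suppose not. By separability, there are disjoint closed balls $Y_1,Y_2$ such that the compact set

$$A=\{x\in K_0:\Gamma(x)\text{ meets both }Y_1\text{ and }Y_2\}$$

has positive volume. Let $\mu_A$ be the normalized volume on $A$, and choose Borel maps $S_i$ with $S_i(x)\in\Gamma(x)\cap Y_i$. Let $\eta_i$ be the plan from $\mu_A$ to $(S_i)_\#\mu_A$ given by Lemma 3.3, with $C_0=1/\mathrm{vol}(A)$.

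The coupling induced by $S_i$ achieves equality in (16), so every optimal coupling with the same marginals does too. Thus $\eta_1$ and $\eta_2$ are concentrated on $\mathcal C$.

Fix $t\in(0,1)$. The measure $(e_t)_\#\eta_2$ is concentrated on the compact set $\{\gamma_t:\gamma\in\mathcal C,\ \gamma_1\in Y_2\}$. By Lemma 3.4, this set is null for $(e_t)_\#\eta_1$, because the curves of $\eta_1$ end in $Y_1$. So the two measures are mutually singular.

Now use Lemma 3.3 (b) with $\varepsilon=1/4$ and $\theta=3/4$. For small $t$, the measure $(e_t)_\#(\eta_1'+\eta_2')$ has mass at least $3/2$. By mutual singularity, its density is at most $4/(3\,\mathrm{vol}(A))$. It is supported in the closed $Dt$-neighborhood $A_t$ of $A$, where $D$ bounds the lengths in $\mathcal C$. Hence

$$\frac32\le\frac43\,\frac{\mathrm{vol}(A_t)}{\mathrm{vol}(A)}.$$

Since $A$ is compact, the right side tends to $4/3$ as $t\to0$, a contradiction.

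For general $\mu,\nu$, with $\mu$ a density and $W(\mu,\nu)<\infty$, apply this to the restrictions of an optimal coupling to $B_i\times B_i$, where the compact sets $B_i$ increase to $M$. Each restriction is induced by a map, and therefore so is the coupling.

*Uniqueness.* Let $\eta$ be an optimal plan from $\rho_0$ to $\rho_1$. For each rational $t$, the optimal coupling $(e_0,e_t)_\#\eta$ is induced by a map. Since the curves are continuous, $\eta$ itself is induced by a map $x\mapsto X(\cdot,x)$. The average of two optimal plans is optimal, so it too is induced by a map. This forces the two plans to be equal.

*Absolute continuity.* Restrict $\eta$ to the curves that have both endpoints in $B_i$ and start where $d\rho_0/d\mathrm{vol}\le i$. After normalization, this is an optimal plan between its marginals. By uniqueness, it is the plan of Lemma 3.3. By property (a), its marginal at any time $t<1$ has a singular part of mass at most $\varepsilon$ for every $\varepsilon>0$, and hence is a density. Letting $i\to\infty$ completes the proof. ∎

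## 4 Sharpness of the curvature condition

We prove Theorem 1.3. The metric is of the type used by Hartman and Wintner [24] to produce branching geodesics, with a profile fitted to the sequence $(\Lambda_p)$. We first take $n=2$.

### 4.1 The metric

For $i\ge1$, define the decreasing sequence

$$b_i=\sum_{r\ge1}\Lambda_r^{-1/2}\,r^{-1}e^{-i/(8r)}.$$

Summing over $i$ gives $\sum b_i\le8\sum\Lambda_r^{-1/2}<\infty$. Keeping only the terms with $p/2\le r\le p$ gives

$$b_i\ge\tfrac12\Lambda_p^{-1/2}e^{-i/(4p)}\qquad\text{for all }p\geq 1.$$

Let $\kappa(y)=b_i^{-2}$ for $e^{-i-1}<|y|\le e^{-i}$, and $\kappa(y)=0$ for $|y|>e^{-1}$. Then

$$\int_{\mathbb R}\kappa^p\,dy\le2\sum_ib_i^{-2p}e^{-i}\le2\,(4\Lambda_p)^p\sum_ie^{-i/2}.\tag{20}$$

Let $w''=\kappa$, $w(0)=1$, $w'(0)=0$, and set

$$g=w(y)^2dx^2+dy^2.$$

This metric is $C^1$ and belongs to every $W^{2,p}_{loc}$ with $p$ finite. It is complete because $w\ge1$. Its Gauss curvature is $-\kappa/w$. So (3) holds with $k=\kappa$, and (20) gives the required bounds on $k$.

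Put $\omega=(1-w^{-2})^{1/2}$. Since $\kappa$ is nonincreasing in $|y|$, we have $w-1\ge\kappa(y)y^2/2$. Consequently,

$$\lambda:=\int_0^2\frac{dy}{\omega(y)}\le C+C\sum_ib_i<\infty.\tag{21}$$

### 4.2 The geodesics

Let $S(y)=\int_0^{|y|}\omega$, and define

$$\alpha(x,y)=S(y)-x,\qquad\beta(x,y)=S(y)+x.$$

Along any curve, the Cauchy–Schwarz inequality gives

$$|\dot\gamma|_g\ge\dot x+\omega(y)|\dot y|,\tag{22}$$

with equality exactly when $\dot x=w^{-2}|\dot\gamma|_g$ and $|\dot y|=\omega|\dot\gamma|_g$.

Let $z$ have ordinate in $[1,2]$ and $z'$ have ordinate in $[-2,-1]$. Every curve from $z$ to $z'$ crosses the axis $\{y=0\}$, so

$$d(z,z')\ge\alpha(z)+\beta(z').\tag{23}$$

A curve has length $\alpha(z)+\beta(z')$ exactly when $y$ is monotone along it and (22) is an equality almost everywhere. By (21), such a curve reaches the axis after a length at most $\lambda$. It then follows the axis, and leaves it for a final arc of length at most $\lambda$.

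If $\alpha(z)+\beta(z')=3\lambda$, such a curve exists. Indeed, solve $\dot x=w^{-2}$, $\dot y=-\omega$ from $z$ down to the ordinate of $z'$, and stay on the axis long enough to make the total length $3\lambda$. Equality in (22) then forces the endpoint to be $z'$. In this case $d(z,z')=3\lambda$, and every geodesic from $z$ to $z'$ lies on the axis for $1/3\le t\le2/3$.

### 4.3 The densities

Let $\rho_0$ and $\rho_1$ be Lebesgue measure restricted to

$$\{0\le\alpha\le1,\ 1\le y\le2\}\qquad\text{and}\qquad\{3\lambda-1\le\beta\le3\lambda,\ -2\le y\le-1\}.$$

These are bounded, compactly supported densities. Under $\rho_0$, the variables $\alpha,y$ are independent and uniform. The same is true of $\beta,y$ under $\rho_1$.

For any coupling, the mean of $\alpha(z)+\beta(z')$ is $3\lambda$. By (23) and Jensen's inequality, the cost is at least $9\lambda^2$. Equality holds exactly when $\alpha(z)+\beta(z')=3\lambda$ almost surely. This condition leaves the coupling of the two ordinates free, so there are infinitely many optimal couplings.

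By Section 4.2, every optimal plan has its marginals on the axis for $1/3\le t\le2/3$. Inequality (7) uses no curvature assumption, and it shows that no density pair has action $W^2$.

The infimum over density pairs is nevertheless $W^2$. To see this, replace each curve of an optimal plan by $\gamma_t+\varepsilon t(1-t)\xi$, where $\xi$ is independent of $\gamma$ and uniform in the unit ball. Taking conditional mean velocities, as in Section 2, gives density pairs. By continuity of $g$, their actions tend to $W^2$ as $\varepsilon\to0$.

For $n>2$, take the product of $g$ with the Euclidean metric of $\mathbb R^{n-2}$, and multiply both measures by the uniform measure on a unit cube. Squared distances add, so the optimal plans are those that project to planar optimal plans and leave the extra coordinates fixed. The same conclusions follow. ∎

## References

[1] J.-D. Benamou, Y. Brenier, *The optimal time-continuous mass transport problem and its augmented Lagrangian numerical resolution*, INRIA Research Report 3356, 1998.

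[2] R. J. McCann, *Polar factorization of maps on Riemannian manifolds*, Geom. Funct. Anal. 11 (2001).

[3] D. Cordero-Erausquin, R. J. McCann, M. Schmuckenschläger, *A Riemannian interpolation inequality à la Borell, Brascamp and Lieb*, Invent. Math. 146 (2001).

[4] C. Villani, *Optimal Transport, Old and New*, Springer, 2009.

[5] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[6] S. Lisini, *Characterization of absolutely continuous curves in Wasserstein spaces*, Calc. Var. PDE 28 (2007).

[7] N. Gigli, B.-X. Han, *The continuity equation on metric measure spaces*, Calc. Var. PDE 53 (2015).

[8] L. Ambrosio, M. Erbar, G. Savaré, *Optimal transport, Cheeger energies and contractivity of dynamic transport distances in extended spaces*, Nonlinear Anal. 137 (2016).

[9] N. Gigli, T. Rajala, K.-T. Sturm, *Optimal maps and exponentiation on finite-dimensional spaces with Ricci curvature bounded from below*, J. Geom. Anal. 26 (2016).

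[10] A. Mondino, V. Ryborz, *On the equivalence of distributional and synthetic Ricci curvature lower bounds*, J. Funct. Anal. (2025).

[11] F. Cavalletti, A. Mondino, *Optimal maps in essentially non-branching spaces*, Commun. Contemp. Math. 19 (2017).

[12] M. Kell, *Transport maps, non-branching sets of geodesics and measure rigidity*, Adv. Math. 320 (2017).

[13] P. Bernard, *Young measures, superposition and transport*, Indiana Univ. Math. J. 57 (2008).

[14] M. Graf, *Singularity theorems for $C^1$-Lorentzian metrics*, Comm. Math. Phys. 378 (2020).

[15] M. Calisti, M. Graf, E. Hafemann, M. Kunzinger, R. Steinbauer, *Hawking's singularity theorem for Lipschitz Lorentzian metrics*, Comm. Math. Phys. (2025).

[16] P. Petersen, G. Wei, *Relative volume comparison with integral curvature bounds*, Geom. Funct. Anal. 7 (1997).

[17] V. I. Yudovich, *Uniqueness theorem for the basic nonstationary problem in the dynamics of an ideal incompressible fluid*, Math. Res. Lett. 2 (1995).

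[18] A. Clop, R. Jiang, J. Mateu, J. Orobitg, *Flows for non-smooth vector fields with subexponentially integrable divergence*, J. Differential Equations 261 (2016).

[19] N. Gigli, S. Mosconi, *The abstract Lewy–Stampacchia inequality and applications*, J. Math. Pures Appl. 104 (2015).

[20] L. Caravenna, G. Crippa, *A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation*, Comm. PDE 46 (2021).

[21] N. Gigli, *Optimal maps in non branching spaces with Ricci curvature bounded from below*, Geom. Funct. Anal. 22 (2012).

[22] F. Cavalletti, M. Huesmann, *Existence and uniqueness of optimal transport maps*, Ann. Inst. H. Poincaré Anal. Non Linéaire 32 (2015).

[23] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[24] P. Hartman, A. Wintner, *On the problems of geodesics in the small*, Amer. J. Math. 73 (1951).
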